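# Identifiability of Hierarchical Latent Dynamics from Windows That Do Not Grow with Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical latent process, each of $L$ hidden layers is driven by its own past and by the layer above, and only the lowest layer reaches the observations. Existing theory uses $2L+1$ consecutive observations to identify such a model and regards that number as minimal. We ask whether the window must grow with the depth at all when the process is stationary, and find that it need not. If the layers are finite and each has fewer states than the one below, **five** observations identify almost every hierarchy of any depth, with no structural restriction on the mechanisms. For continuous layers of equal dimension, **three** observations suffice in a class of nonlinear models with additive Gaussian noise. For finite layers with $k$ states each, four observations leave finitely many candidates when $L<k$ and infinitely many when $L>k$. Stationarity is essential: if the initial law is unknown, a finite hierarchy needs at least $L+1$ observations.

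## 1 Introduction

Motion, climate and video data are often modelled by a stack of latent processes in which the more abstract levels steer the less abstract ones. A learned stack can be interpreted only if the data determine its layers. It also matters how many consecutive observations this takes, because the size of their joint distribution grows exponentially with that number.

Identifiability theory for temporal representations has mostly treated one latent layer [4, 12]. Li et al. [1] introduced a framework for $L$ layers. They work with $2L+1$ adjacent observations and argue that no shorter window is possible. Huang et al. [2] give the same argument for two layers. The bounds for hidden Markov models suggest the same scale, since they are logarithmic in the number of hidden states [7, 8]. Appendix C discusses related work further.

These arguments all ask the window to resolve the entire hidden state. But a stationary hierarchy has far fewer parameters than hidden states, and every layer influences the stationary law. This suggests that a short window could determine the mechanisms while revealing very little about the current state.

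We prove that it does. Removing the bottom layer normally uses up one observation, so repeating the operation needs a window that grows with $L$. We show that, for almost all parameters, the lost observation can be recovered at each step. This gives windows of five and three for finite and continuous hierarchies (Theorems 1 and 2). A separate argument locates, to within one layer, the depth at which four observations stop being enough for local identification of equal-width layers (Theorem 3). Proposition 1 gives further lower bounds.

## 2 Preliminaries

### 2.1 Hierarchical Data Generation Process

We use the causal graph of [1]. At each time $t$, using independent noises, one draws

$$
z_t^l\sim p_l(\cdot\mid z_{t-1}^l,z_t^{l+1})\quad(l=L,\dots,1),\qquad x_t\sim p_0(\cdot\mid z_t^1),\tag{1}
$$

where $z_t^{L+1}$ is a constant. Unless stated otherwise, the Markov chain $Z_t=(z_t^1,\dots,z_t^L)$ is in its stationary law. For a hierarchy $\theta$, let $\Phi_w(\theta)$ be the law of $(x_1,\dots,x_w)$, and let $\Phi_\infty(\theta)$ be the law of the whole observed process.

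**Definition 1 (Layer-wise Equivalence).** We write $\theta\sim\theta'$ if the two hierarchies have the same depth and there are bijections $h_1,\dots,h_L$, one per layer, that carry every conditional law in (1) for $\theta$ to the corresponding law for $\theta'$. For continuous layers we require the $h_l$ to be affine.

This is the distributional form of block-wise identifiability of each layer, with no permutation of layers. Equivalent models give the same posterior over latent paths, up to the maps $h_l$.

**Definition 2 (Identifiability from a Window).** A window of $w$ observations *identifies* a finite-dimensional family if, for Lebesgue-almost every $\theta$, every $\theta'$ in the family with $\Phi_w(\theta')=\Phi_w(\theta)$ is equivalent to $\theta$. It *locally identifies* the family if, for almost every $\theta$, these $\theta'$ form countably many equivalence classes.

Only the true parameter is assumed generic. The competitor $\theta'$ ranges over the whole family.

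### 2.2 Why do earlier arguments need longer windows for deeper hierarchies?

Following Hu and Schennach [3], the proof in [1] treats past, present and future as three conditionally independent views of $Z_t$. The past and the future must each be informative about all $L$ layers. A dimension count assigns $L$ observations to each, for a total of $2L+1$. This count concerns the hypotheses of that proof and does not exclude other proofs.

We do not build on that theorem. Its assumption (iii) asks $p(x_t\mid Z_t)$ to distinguish all values of $Z_t$. Under (1) this law depends only on $z_t^1$, so the assumption fails once the upper layers can vary with $z_t^1$ held fixed.

One could instead remove layers one at a time. However, undoing the bottom mechanism at time $t$ requires the bottom state at time $t-1$. A window of length $w$ thus yields a window of length $w-1$ for the layers above. This loss is the obstacle we have to overcome.

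## 3 Identifiability of Hierarchical Latent Variables from a Fixed Window

We first treat finite layers of decreasing size, then continuous layers of equal dimension, then finite layers of equal size. We end with lower bounds and a comparison. Complete proofs are in Appendix B.

### 3.1 Identifiability of Tapering Hierarchies

A finite hierarchy of *shape* $\mathbf k=(k_0;k_1,\dots,k_L)$ has $x_t\in[k_0]$ and $z_t^l\in[k_l]$. Put $k_{L+1}=1$. Let $\Theta_{\mathbf k}$ be the set of all choices of strictly positive conditional probabilities in (1). It is an open convex set of dimension

$$
d(\mathbf k)=(k_0-1)k_1+\sum_{l=1}^L(k_l-1)k_lk_{l+1}.
$$

The maps $\Phi_w$ are rational. Local identifiability is therefore equivalent to injectivity of $d\Phi_w$ almost everywhere, and it leaves only finitely many candidates (Lemmas A1 and A2).

Call the shape *tapering* if $k_0\ge k_1>k_2>\dots>k_L\ge2$.

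**Theorem 1 (Five Observations at Any Depth).** *Let $\mathbf k$ be tapering. For almost every $\theta\in\Theta_{\mathbf k}$:*

- *(a) The differential of $\Phi_4$ is injective at $\theta$.*
- *(b) Let $\mathbf k'$ be any tapering shape with $k_0'=k_0$ and $d(\mathbf k')\le d(\mathbf k)$. If $\theta'\in\Theta_{\mathbf k'}$ and $\Phi_5(\theta')=\Phi_5(\theta)$, then $\mathbf k'=\mathbf k$ and $\theta'\sim\theta$.*

**Intuition and Proof Sketch.** Since $k_2<k_1$, the law of four observations has a rank deficiency. It exposes the bottom layer, whatever the depth above it.

Five observations therefore give the four-step law of the upper hierarchy. By induction, this leaves finitely many candidates for the upper layers, and *the list does not depend on the remaining parameters of the bottom layer*. Again by induction, each wrong candidate has the wrong five-step law.

A bottom layer without memory displays the upper hierarchy at all five times, so it exposes each wrong candidate. By analyticity, almost every bottom layer does the same. This recovers the lost observation.

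**Implication.** The true model is the unique tapering hierarchy with fewest parameters that fits five observations. Its depth and widths are thus identified as well. For example, the shape $(20;20,19,\dots,2)$ has 19 layers and more than $10^{18}$ hidden states. Five observations identify it, whereas $2L+1=39$.

The observations need not be discrete.

**Corollary 1 (Arbitrary Noisy Mixing).** *Fix $k_1>\dots>k_L\ge2$. For almost every choice of latent mechanisms, the following holds for all linearly independent emission laws $p_0(\cdot\mid a)$, $a\in[k_1]$, on any measurable space. Every hierarchy with the same widths, positive latent mechanisms and the same law of five observations is equivalent to the true one.*

**Discussion on Assumptions.** Tapering says that higher levels are coarser, and one state fewer per level is enough. We assume no sparsity, no separation of time scales and no parametric form for the mechanisms. Some condition on the widths is unavoidable, by Theorem 3(b).

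### 3.2 Identifiability of Continuous Hierarchies of Equal Dimension

Now let all variables take values in $\mathbb R^n$, as in [1]. Let the $\epsilon_t^l$ be independent standard Gaussian vectors, set $\psi_L=0$, and consider

$$
\begin{aligned}
z_t^l&=s_l\,\phi_l(z_{t-1}^l)+c_l+M_l\big(\psi_l(z_t^{l+1})+\epsilon_t^l\big),\\
x_t&=c_0+M_0\big(\psi_0(z_t^1)+\epsilon_t^0\big).
\end{aligned}\tag{2}
$$

The memory strengths $s_l\in(0,1)$, the offsets $c_l\in\mathbb R^n$ and the matrices $M_l$ with $\det M_l>0$ are free parameters. Each $\phi_l$ and $\psi_l$ has its own finite vector of weights, which ranges over a connected open set.

**Theorem 2 (Three Observations at Any Depth).** *Assume that, for all values of the weights:*

- *(i) (Stable Memory) $\phi_l(z)=A_lz+b_l(z)$, where $A_l$ is invertible, $\|A_l\|<1$, and $b_l$ is bounded and continuous.*
- *(ii) (Injective Links) For $l<L$, the map $\psi_l$ is bounded, injective and $C^1$, with positive Jacobian determinant.*
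- *(iii) (Analytic Weights) $A_l$, $b_l$ and $\psi_l$ depend real-analytically on their weights, the last two in the supremum norm.*

*Then, for all $n$ and $L$, two observations locally identify the family and three observations identify it. In particular, each layer is determined up to its own affine map.*

**Intuition and Proof Sketch.** Here two observations expose the bottom layer. Large values of the previous state fix its coordinates up to an affine map. After the Gaussian noise is removed, the conditional law of the next state is supported on a translate of a fixed compact set, and the translation gives $s_1\phi_1$. The induction of Theorem 1 then applies with $(4,5)$ replaced by $(2,3)$.

**Discussion on Assumptions.** One may take $b_l$ to be any tanh network applied to $\tanh(z)$, and $\psi_l$ to be an affine coupling flow with tanh subnetworks applied to $\tanh(z)$. The window is independent of the sizes of these networks. Stacked leaky recurrent networks with Gaussian state noise are a special case.

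### 3.3 Identifiability of Finite Hierarchies of Equal Width

**Theorem 3 (The Threshold for Four Observations).** *Let $k_0=k_1=\dots=k_L=k\ge2$.*

- *(a) If $L<k$, four observations locally identify $\Theta_{\mathbf k}$.*
- *(b) If $w$ observations locally identify $\Theta_{\mathbf k}$, then $w\ge3+\log_kL$. In particular, four observations fail when $L>k$.*

**Intuition and Proof Sketch.** The rank deficiency used above is now absent. We instead expand around hierarchies in which only the top layer has memory. To first order, each lower layer adds a term that is diagonal in that layer's own basis. Four observations determine enough of the sum of these terms to separate them when $L<k$. Part (b) counts parameters.

### 3.4 Necessity of the Window Length and of Stationarity

**Proposition 1 (Lower Bounds).**

- *(a) If $\mathbf k$ is tapering, $L\ge2$ and $k_0=k_1=k_2+1$, then three observations do not locally identify $\Theta_{\mathbf k}$.*
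- *(b) Take any shape with widths at least two, let $w\le L$, and let the law of $Z_1$ be a free parameter. For almost every $\theta$ and every positive initial law, any sufficiently small change to the mechanisms of layers $w,\dots,L$ can be offset by a change of initial law, leaving the law of $(x_1,\dots,x_w)$ fixed.*

**Implication.** The constant four in Theorem 1 is optimal, and five is within one of optimal. Part (b) shows that linear growth of the window is correct for a learner who does not use stationarity, even when the data happen to be stationary.

### 3.5 Comparison with Existing Results

| Result | Latent structure | Window | Guarantee |
|---|---|---|---|
| [4, 5] | one hidden chain coupled to an observed one | 4 | global, under injectivity or rank conditions |
| [8] | unstructured chain with $N$ states | $2\lceil\log_{k_0}N\rceil+1$ | global, generic |
| [2] | two continuous layers | 5 | block-wise, under operator conditions |
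| [1] | $L$ continuous layers | $2L+1$ | layer-wise, under operator and variability conditions |
| Theorem 1 | $L$ tapering finite layers | **5** | global, generic, including depth |
| Theorem 2 | $L$ continuous layers of the form (2) | **3** | global, generic, affine |
| Theorem 3 | $L<k$ layers with $k$ states each | **4** | local, generic |

For the shape $(k;k,k-1,\dots,2)$ we have $N=k!$, so the formula of [8] gives $(2+o(1))L$. That theorem does not itself cover hierarchies, which form a null set among hidden Markov models.

## 4 Conclusion

Depth alone does not force a long identification window. In a stationary hierarchy whose bottom layer can be exposed, local identifiability of the upper layers restores the observation used to remove it. This gives windows of constant length for two broad classes of models.

**Limitation:** The results concern population distributions and almost all parameters. We give no sample bounds or experiments, and deep layers may be poorly conditioned. Theorem 2 compares models within one finite-dimensional family. We do not know whether the fifth observation in Theorem 1 is needed. Theorem 3 is only local and leaves $L=k$ undecided.

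## References

[1] Z. Li, M. Fu, J. Huang, Y. Shen, R. Cai, Y. Sun, G. Chen and K. Zhang. Towards identifiability of hierarchical temporal causal representation learning. arXiv:2510.18310, 2025.

[2] J. Huang, R. Cai, H. Zhu, J. Fang, B. Xu, W. Chen, Z. Li and S. Gao. Hierarchical action learning for weakly-supervised action segmentation. arXiv:2602.24275, 2026.

[3] Y. Hu and S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.

[4] Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics*, 2012.

[5] A. Higgins and K. Jochmans. Learning Markov processes with latent variables. *Econometric Theory*, published online 2025.

[6] E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

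[7] Q. Huang, R. Ge, S. Kakade and M. Dahleh. Minimal realization problems for hidden Markov models. arXiv:1411.3698, 2014.

[8] V. Sharan, S. Kakade, P. Liang and G. Valiant. Learning overcomplete HMMs. *NeurIPS*, 2017.

[9] I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.

[10] C. Balsells-Rodas, Z. Xiang, X. Sumba and Y. Li. End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315, 2026.

[11] H. Tolle, C. Balsells-Rodas, Y. Wang, P. Mediano and A. Nejatbakhsh. Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113, 2026.

[12] W. Yao, G. Chen and K. Zhang. Temporally disentangled representation learning. *NeurIPS*, 2022.

[13] S. Meyn and R. Tweedie. *Markov Chains and Stochastic Stability*. Second edition, 2009.

[14] T. Kato. *Perturbation Theory for Linear Operators*. Second edition, 1976.

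[15] J. M. Landsberg. *Tensors: Geometry and Applications*. 2012.

## Appendix A Useful Definitions and Lemmas

A real analytic function on a connected open set is either identically zero or nonzero almost everywhere. Hence a maximal-rank condition on an analytic matrix holds almost everywhere once it holds at one point.

Let $H\subset\mathbb R^d$ be open and connected, and let $\mathcal F,\mathcal G$ be sets of analytic functions on $H$. Write $\rho(\mathcal F)$ for the largest rank attained by the Jacobian of a finite subset of $\mathcal F$. Say that $\mathcal F$ *pins* $\mathcal G$ at $\eta$ if the tuple $\mathcal G$ takes countably many values on the joint level set of $\mathcal F$ through $\eta$.

**Lemma A1.** *If $\rho(\mathcal F\cup\mathcal G)=\rho(\mathcal F)$, then $\mathcal F$ pins $\mathcal G$ almost everywhere. Otherwise pinning fails on a nonempty open set.*

*Proof.* Put $\rho=\rho(\mathcal F)$, and choose $F=(F_1,\dots,F_\rho)$ in $\mathcal F$ with rank $\rho$ almost everywhere. Preimages of null sets under $F$ are null. By Sard's theorem, $F(\eta)$ is therefore a regular value for almost every $\eta$. Its level set is then a manifold with countably many components.

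If the ranks agree, then along this manifold $dG$ is a combination of the $dF_i$ for each $G\in\mathcal G$. So $\mathcal G$ is constant on each component.

If they differ, some $(F,G)$ has rank $\rho+1$ on an open set. There $\mathcal F$ is constant on small connected pieces of the level sets of $F$, while $G$ is not. ∎

**Lemma A2.** *Let $\Phi:\Theta\to\mathbb R^N$ and $\Phi':\Theta'\to\mathbb R^N$ be rational maps without poles on open convex polytopes, with $\dim\Theta'\le\dim\Theta=d$. Suppose $d\Phi$ is injective somewhere, and let $\mathcal N\subset\Theta'$ be null. For almost every $\theta$, the set $\{\theta':\Phi'(\theta')=\Phi(\theta)\}$ is finite and avoids $\mathcal N$. It is empty if $\dim\Theta'<d$.*

*Proof.* Choose $d$ coordinates $F$ of $\Phi$ with rank $d$ almost everywhere, and let $F'$ be the same coordinates of $\Phi'$. The image under $F'$ of $\mathcal N\cup\{\operatorname{rank}dF'<d\}$ is null, and so is the preimage of that image under $F$. For every other $\theta$, the set $\{F'=F(\theta)\}$ avoids $\mathcal N$ and consists of points of rank $d$. It is discrete and semialgebraic, hence finite. ∎

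**Lemma A3.** *Under the assumptions of Theorem 2, with each $s_l$ allowed in $(-1,1)$, the chain $Z_t$ has a unique stationary law. For bounded measurable $F_t$, the function $\theta\mapsto\mathbb E_\theta\prod_{t=1}^wF_t(x_t)$ is real analytic.*

*Proof.* Fix a real $\theta_0$, and let $\mathbf A=\operatorname{diag}(s_lA_l)$ at $\theta_0$, so that $\|\mathbf A\|<1$. The transition density $q_\theta(Z,Z')$ is a product of Gaussian densities in the variables $M_l^{-1}(z'^l-s_lA_lz^l)$ plus bounded terms. It extends holomorphically to complex $\theta$ within a small distance $\tau$ of $\theta_0$, where

$$
|q_\theta(Z,Z')|\le C\exp\big(-\kappa|Z'-\mathbf AZ|^2+C\tau^2|Z|^2\big).
$$

Here $C$ and $\kappa>0$ do not depend on small $\tau$.

Let $V(Z)=e^{\delta|Z|^2}$, with $0<\delta<\kappa$ so small that $\kappa\|\mathbf A\|^2/(\kappa-\delta)<1$. For small $\tau$, a Gaussian integral gives

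$$
\int\sup_\theta|q_\theta(Z,Z')|\,V(Z')\,dZ'\le C'V(Z)^\lambda\quad\text{for some }\lambda<1.
$$

By Cauchy's estimates, the transition operators $\mathsf K_\theta$ form a holomorphic family on the space with norm $\sup|f|/V$.

For real $\theta$, the density is positive and continuous. So the chain is irreducible and aperiodic, and compact sets are small. The last display is a geometric drift condition. Under these conditions there is a unique stationary law $\pi_\theta$, and $\mathsf K_\theta^j$ converges geometrically in operator norm to $f\mapsto\pi_\theta(f)\mathbf 1$ [13, Theorem 16.0.1].

Thus $1$ is a simple isolated eigenvalue, and its spectral projection is holomorphic in $\theta$ [14, Chapter VII]. The expectation in the statement equals $\pi_\theta(D_1\mathsf K_\theta D_2\cdots\mathsf K_\theta D_w\mathbf 1)$, where $D_t$ multiplies by $\mathbb E_\theta[F_t(x_t)\mid Z_t]$. Each $D_t$ is holomorphic because $\psi_0$ is bounded and analytic in the supremum norm. ∎

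## Appendix B Proof of Theoretical Results

### B.1 Notations

Stochastic matrices have unit column sums. In a finite hierarchy, $E(x,a)=p_0(x\mid a)$ and $P_a^l(b,u)=p_l(b\mid a,u)$. We abbreviate $a_t=z_t^1$ and $u_t=z_t^2$. The symbol $\odot$ denotes the entrywise product. The inductions start at $L=0$, where the observations are independent and identically distributed.

### B.2 Proof of Theorem 1

Write $k=k_1$, $m=k_2<k$, $P_a=P_a^1$ and $U_a=\operatorname{ran}P_a$. Let $\xi$ collect the mechanisms of layers $2,\dots,L$. Define

$$
Q(ab,cv)=\Pr(a_1=a,\ a_2=b,\ a_3=c,\ u_4=v).
$$

Since $a_3$ is drawn from $P_{a_2}(\cdot,u_3)$ with fresh noise,

$$
\big(Q(ab,cv)\big)_{c\in[k]}\in U_b\quad\text{for all }a,b,v.\tag{3}
$$

Call $\theta$ *regular* if the following hold.

- **(R1)** $E$ and all $P_a$ are injective, and the spaces $U_a$ are distinct.
- **(R2)** The $k^2\times km$ matrix $Q$ has rank $km$.
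- **(R3)** If $\gamma:[k]\times[m]\to\mathbb R$ satisfies $\big(\sum_v\gamma(c,v)Q(ab,cv)\big)_c\in U_b$ for all $a,b$, then $\gamma(c,v)$ does not depend on $c$.

**Lemma B1.** *For a tapering shape with $L\ge1$, the regular parameters form an open set of full measure.*

*Proof.* This is clear for (R1). Given (R1), membership in $U_b$ means that the wedge product with all columns of $P_b$ vanishes. By (3), functions $\gamma$ independent of $c$ always solve the linear system in (R3). So (R2) and (R3) are maximal-rank conditions on rational matrices, and one example suffices.

Let layer 2 ignore its parent, so that $u_t$ is a Markov chain. Take its transition matrix $T$ positive and invertible, with stationary vector $\pi$. If $L=1$, take $T=1$. With $S_b(a,u)=\Pr(a_1=a,a_2=b,u_3=u)$ we have

$$
Q(ab,cv)=\sum_uS_b(a,u)P_b(c,u)T(v,u).\tag{4}
$$

For fixed $b$ or $u$, each condition below is a maximal-rank condition on $(P_a)_a$ that holds somewhere. They therefore hold together, and with (R1), for almost every choice.

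1. *$S_b$ has rank $m$.* If all $P_a$ equal an injective $P$, then $S_b=P\operatorname{diag}(\pi)T^\top\operatorname{diag}(P(b,\cdot))T^\top$.
2. *The vectors $P_b(\cdot,u)$, $b\in[k]$, form a basis.* They are freely chosen positive probability vectors.
3. *If $g\odot P_b(\cdot,u)\in U_b$ for all $b$, then $g$ is constant.* Take $P_b(\cdot,u)$ uniform for every $b$. For $b<k$, choose $U_b$ inside the hyperplane $\{y:y_b=y_k\}$. This is possible because $m<k$. The hypothesis then says $g\in\bigcap_bU_b=\mathbb R\mathbf 1$.

By (4) and condition 1, the row space of $Q$ contains all vectors $P_b(\cdot,u)\otimes T(\cdot,u)$. Condition 2 and the invertibility of $T$ give (R2).

Let $\gamma$ be as in (R3), and put $g_u(c)=\sum_v\gamma(c,v)T(v,u)$. By (4) and condition 1, $g_u\odot P_b(\cdot,u)\in U_b$ for all $b,u$. Condition 3 makes each $g_u$ constant. Inverting $T$ gives (R3). ∎

We split the parameter as

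$$
\theta=(\beta,\eta),\qquad\beta=(E,P_2,\dots,P_k),\qquad\eta=(P_1,\xi).
$$

We regard $\eta$ as a hierarchy of the tapering shape $(k_1;k_2,\dots,k_L)$ with emission matrix $P_1$. If the bottom layer has no memory, meaning that all $P_a$ equal $P_1$, then

$$
\Phi_w(\theta)=E^{\otimes w}\,\Phi_w(\eta).\tag{5}
$$

**Lemma B2 (Removing a Finite Layer).** *Let $\theta,\theta'$ be regular, possibly of different shapes, with $\Phi_w(\theta)=\Phi_w(\theta')$ for some $w\ge4$. Then $k'=k$ and $m'=m$. After the bottom states of $\theta'$ are relabelled, there is a single invertible matrix $G$ such that*

$$
E'=E,\qquad P_a'=P_aG\ \text{ for all }a,\qquad\Phi_{w-1}(\eta')=\Phi_{w-1}(\eta).
$$

*Proof.* Arrange $\Phi_4$ as a matrix with rows $(x_1,x_2)$ and columns $(x_3,x_4)$. By (R1) and (R2), its row space is

$$
\mathcal S=\bigoplus_c Ee_c\otimes EU_c.
$$

The smallest space $W$ with $\mathcal S\subset W\otimes\mathbb R^{k_0}$ is $\operatorname{ran}E$. This determines $k$, and $\dim\mathcal S=km$ determines $m$.

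For $y=\sum_c\lambda_cEe_c\ne0$,

$$
\{y':y\otimes y'\in\mathcal S\}=\bigcap_{c:\lambda_c\ne0}EU_c.
$$

This space has dimension $m$ exactly when a single $\lambda_c$ is nonzero. So $\mathcal S$ determines the columns of $E$ up to order and scale, and unit column sums fix the scale. After relabelling, $E'=E$ and $U_c'=U_c$. Hence $P_c'=P_cG_c$ for invertible matrices $G_c$.

Since $E$ is injective, the laws of $(a_1,\dots,a_w)$ agree. In particular $P_c'Q'(ab,c\,\cdot)=P_cQ(ab,c\,\cdot)$, that is,

$$
Q'(ab,cv')=\sum_vG_c^{-1}(v',v)\,Q(ab,cv).
$$

By (3) for $\theta'$, the left side lies in $U_b$ as a function of $c$. Apply (R3) to $\gamma(c,v)=G_c^{-1}(v',v)$ for each $v'$. It follows that all $G_c$ equal one matrix $G$.

Finally, choose left inverses $P_a^+$. In the law of $(a_1,\dots,a_w)$, apply $P_{a_{t-1}}^+$ to coordinate $t$, in the order $t=w,\dots,2$. The result is the law of $(a_1,u_2,\dots,u_w)$. For $\theta'$ we may use the left inverses $G^{-1}P_a^+$. So the law of $(u_2',\dots,u_w')$ is $(G^{-1})^{\otimes(w-1)}$ applied to that of $(u_2,\dots,u_w)$. Since $P_1'=P_1G$, the last claim follows. ∎

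*Proof of Theorem 1.* We prove both parts by induction on $L$. For $L=0$, the parameter is the law of $x_1$, and every deeper shape has more parameters. Now let $L\ge1$.

**Part (a).** Let $J(\theta)$ be the differential at $(I,\xi)$ of

$$
(G,\xi')\longmapsto\Phi_4\big(E,(P_aG)_a,\xi'\big),\tag{6}
$$

where $G$ has unit column sums. If the bottom layer has no memory and $E,\eta$ are generic, then $J(\theta)$ is injective, by (5) and the induction hypothesis. So it is injective almost everywhere.

Take a regular $\theta$ at which $J$ is injective and $d\Phi_4$ has its maximal rank. Near $\theta$, the fibre of $\Phi_4$ is a manifold of dimension $\dim\ker d\Phi_4$.

Any nearby $\theta'$ in this fibre is regular, so Lemma B2 applies. No relabelling occurs, because $E'$ is close to $E$ and the columns of $E$ are distinct. Thus $\theta'$ has the form appearing in (6), with $G=P_1^+P_1'$ close to $I$. The columns of $G$ sum to one, since those of $P_1$ and $P_1G$ do. The map (6) is locally injective, so $\theta'=\theta$. Hence $\ker d\Phi_4=0$.

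**Part (b).** There are finitely many tapering shapes with a given observation alphabet. Let $\mathcal C(\eta)$ be the set of tapering hierarchies that have the same observation alphabet and four-step law as $\eta$, and no more parameters than $\eta$. By induction and Lemma A2, almost every $\eta$ has three properties: $\mathcal C(\eta)$ is finite, $P_1$ is injective, and (b) holds at $\eta$. Fix such an $\eta$.

Consider a member $\eta'=(P_1G,\xi')$ of $\mathcal C(\eta)$, with $G$ invertible and $\Phi_5(\eta')\ne\Phi_5(\eta)$. The matrix $G$ is determined by $\eta$ and $\eta'$. The set of $\beta$ for which all $P_aG$ are positive is open and convex, and it contains the memoryless choices $P_a=P_1$. On this set, consider the analytic map

$$
\beta\longmapsto\Phi_5\big(E,(P_a)_a,\xi\big)-\Phi_5\big(E,(P_aG)_a,\xi'\big).\tag{7}
$$

By (5), it is nonzero at memoryless choices with $E$ injective. Its zero set is therefore null. Discard these finitely many null sets of $\beta$. The discarded pairs $(\beta,\eta)$ form a semialgebraic set, which is null by Fubini's theorem.

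By part (a) and Lemmas A2 and B1, we may also assume that $\theta$ is regular, and that every competitor $\theta'$ in (b) is regular with $d(\mathbf k')=d(\mathbf k)$.

Apply Lemma B2 with $w=5$. Passing to the upper hierarchy removes $(k_0-1)k+(k-1)^2m$ parameters from each model, so $\eta'\in\mathcal C(\eta)$. The difference (7) vanishes and $\beta$ was not discarded. Hence $\Phi_5(\eta')=\Phi_5(\eta)$.

By induction, $\eta'$ has the shape of $\eta$ and $\eta'\sim\eta$. Then $P_1G=P_1R$, where $R$ is the permutation matrix relabelling layer 2. Injectivity of $P_1$ gives $G=R$, and so $\theta'\sim\theta$. ∎

*Proof of Corollary 1.* By Fubini's theorem, almost every choice of latent mechanisms satisfies Theorem 1(b) for all $k_0\ge k_1$ and almost all $E$. Almost every choice also makes the matrix $\Pr(a_1=a,a_2=b)$ invertible, as one sees by letting layer 1 ignore its parent.

Linear independence provides a finite partition of the observation space whose matrix $\bar E$ of cell probabilities has rank $k_1$. Pass the cell label through a positive square stochastic matrix $C$. The products $C\bar E$ cover an open set of emission matrices, so we can choose $C$ for which Theorem 1(b) applies.

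Process both models in this way. After relabelling, their latent mechanisms and processed emissions agree. The joint law of the processed $x_1$ and the original $x_2$ then determines each $p_0(\cdot\mid b)$, because $C\bar E$ and the two-step matrix are injective. ∎

### B.3 Proof of Theorem 2

Write $\theta=(\beta,\eta)$, where $\beta$ consists of $c_0$, $M_0$, $s_1$ and the weights of $\psi_0$ and $\phi_1$. Put $g=c_0+M_0\psi_0$ and $\phi=s_1\phi_1$. Then $\eta$ is a hierarchy of the form (2) and depth $L-1$, with observed process

$$
r_t=a_t-\phi(a_{t-1})=c_1+M_1\big(\psi_1(u_t)+\epsilon_t^1\big).\tag{8}
$$

We use the following deconvolution fact. If $\nu$ is a compactly supported probability measure, then $\nu*N(0,\Sigma)$ determines both $\Sigma$ and $\nu$. Indeed, its log moment generating function at $\lambda v$ is $\lambda^2v^\top\Sigma v/2+O(\lambda)$ as $\lambda\to\infty$, and Gaussian characteristic functions have no zeros.

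**Lemma B3 (Removing a Continuous Layer).** *If $w\ge2$ and $\Phi_w(\theta')=\Phi_w(\beta,\eta)$, then $\theta'\sim(\beta,\eta')$ for some $\eta'$ in the upper family with $\Phi_{w-1}(\eta')=\Phi_{w-1}(\eta)$. The case $w=\infty$ is included.*

*Proof.* By deconvolution, the observation noises have the same covariance, and $(g(a_1),g(a_2))$ has the law of $(g'(a_1'),g'(a_2'))$.

The stationary densities are positive. Hence $h=g'^{-1}\circ g$ is an orientation-preserving $C^1$ diffeomorphism between open sets of full measure. Let $p(z\mid a)$ be the conditional density of $a_2$ given $a_1=a$, which is continuous in $z$. For almost every $a$ and all $z$ in the domain of $h$,

$$
p(z\mid a)=p'\big(h(z)\mid h(a)\big)\det Dh(z).
$$

Put $\Sigma=M_1M_1^\top$ and $A=s_1A_1$. The density $p(\cdot\mid a)$ is a mixture of Gaussians with covariance $\Sigma$, whose means lie within a fixed distance of $Aa$. The corresponding statement holds for $p'$. Taking log ratios at two points $z,z_0$ gives

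$$
(z-z_0)^\top\Sigma^{-1}Aa=\big(h(z)-h(z_0)\big)^\top\Sigma'^{-1}A'h(a)+O(1),\tag{9}
$$

where the error is bounded in $a$ for fixed $z,z_0$.

Choose $z_0,\dots,z_n$ whose images under $h$ are affinely independent. Given $z$, write $h(z)-h(z_0)=\sum_i\lambda_i(h(z_i)-h(z_0))$. By (9),

$$
\Big(z-z_0-\sum_i\lambda_i(z_i-z_0)\Big)^{\!\top}\Sigma^{-1}Aa
$$

is essentially bounded in $a\in\mathbb R^n$. Since $A$ is invertible, the vector in parentheses is zero. So $h^{-1}$ is affine. Thus $h$ extends to an affine bijection with positive determinant, and $g=g'\circ h$ everywhere by continuity.

Replace $a_t'$ by $h^{-1}(a_t')$, and keep the primed notation for the transformed model. The emission laws now agree, as do the laws of $(a_1,a_2)$. In the upper hierarchy only $c_1'$ and $M_1'$ have changed, and $\det M_1'$ is still positive.

Deconvolve the conditional law of $a_2$ given $a_1=a$. Since the latent variables have positive joint densities, the mixing measure has support $\phi(a)+K$, where $K$ is the closure of the range of $c_1+M_1\psi_1$. Hence

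$$
\phi(a)+K=\phi'(a)+K'\quad\text{for almost every }a.
$$

No nonzero translation preserves a nonempty compact set, so the continuous function $\phi'-\phi$ is constant. Moving this constant into $c_1'$ produces the conditional laws of a model $(\beta,\eta')$. The last claim follows from (8). ∎

*Proof of Theorem 2.* All claims are immediate for $L=0$. Note that $\eta'\sim\eta$ implies $(\beta,\eta')\sim(\beta,\eta)$. Iterating Lemma B3 therefore shows that $\Phi_\infty(\theta')=\Phi_\infty(\theta)$ holds exactly when $\theta'\sim\theta$.

We argue by induction on $L$. Extend the range of $s_1$ to $(-1,1)$, and fix a point $\beta_0$ with $s_1=0$. At this point $x_t$ is $g(r_t)$ plus independent Gaussian noise. Since $g$ is injective,

$$
\Phi_w(\beta_0,\eta')=\Phi_w(\beta_0,\eta)\iff\Phi_w(\eta')=\Phi_w(\eta).\tag{10}
$$

**Two observations.** Let $\mathcal G$ consist of all functions $\eta\mapsto\mathbb E_\eta\prod_{t=1}^wF_t(r_t)$, for all $w$. Let $\mathcal F_\beta$ consist of all functions $\eta\mapsto\mathbb E_{\beta,\eta}F_1(x_1)F_2(x_2)$. The test functions are bounded and measurable, so these functions are analytic by Lemma A3.

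The level sets of $\mathcal G$ are the equivalence classes, and $\mathcal F_\beta$ is constant on them. Lemma A1 gives $\rho(\mathcal F_\beta\cup\mathcal G)=\rho(\mathcal G)$ for every $\beta$.

By (10) and induction, $\mathcal F_{\beta_0}$ pins $\mathcal G$ almost everywhere, so $\rho(\mathcal F_{\beta_0})=\rho(\mathcal G)$. A Jacobian minor that witnesses this rank is analytic in $\beta$. Hence $\rho(\mathcal F_\beta)=\rho(\mathcal G)$ for almost every $\beta$. For each such $\beta$, the set $\mathcal F_\beta$ pins $\mathcal G$ at almost every $\eta$.

By Lemma B3, the competitors of such a pair $(\beta,\eta)$ form countably many classes. The set of $\theta$ where this fails therefore contains no nonempty open set. Lemma A1, applied to the two-step and full statistics of the whole family, shows that it is null.

**Three observations.** Fix an $\eta$ at which both conclusions hold for the upper family. List representatives $\eta_1,\eta_2,\dots$ of the other classes that share its two-step law. Each has a different three-step law from $\eta$. By (10) and analyticity, almost every $\beta$ satisfies

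$$
\Phi_3(\beta,\eta_j)\ne\Phi_3(\beta,\eta)\quad\text{for all }j.
$$

Take such a $\beta$, and suppose $\Phi_3(\theta')=\Phi_3(\beta,\eta)$. Lemma B3 gives $\theta'\sim(\beta,\eta')$ with $\Phi_2(\eta')=\Phi_2(\eta)$. The display rules out $\eta'\sim\eta_j$ for every $j$. So $\eta'\sim\eta$ and $\theta'\sim\theta$.

Finally, the set of pairs $(\theta,\theta')$ with equal $\Phi_3$ and unequal $\Phi_\infty$ is the intersection of a closed set and an open set. Its projection is $\sigma$-compact, hence measurable, and Fubini's theorem shows that it is null. ∎

### B.4 Proof of Theorem 3

For an invertible complex matrix $B_l$, let $\Pi_{l,a}=B_le_ae_a^\top B_l^{-1}$ and $\mathfrak d_l=\operatorname{span}_a\Pi_{l,a}$. Let $\mathfrak g$ be the space of complex $k\times k$ matrices with zero column sums.

**Lemma B4.** *If $2\le L<k$, there are invertible $B_1,\dots,B_L$ with unit column sums and $B_L=I$ such that:*

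- *(i) $W=\mathfrak d_1+\dots+\mathfrak d_L$ has dimension $L(k-1)+1$.*
- *(ii) For each $l$, the inclusion $[X,\mathfrak d_l]\subset W$ implies $X\in\mathfrak d_l$.*

*Proof.* Condition (i) is Zariski open on $GL_k(\mathbb C)^L$. Where it holds, so is (ii) for each $l$. Both are unchanged by a common left multiplication and by rescaling columns, which allows the stated normalisation for generic tuples. By symmetry, it suffices to find one tuple satisfying (i), and (ii) for $l=1$.

Let $\mathfrak d_1$ be the diagonal matrices. Let $C$ be the cyclic shift, which has distinct eigenvalues. For $l\ge2$, take $\mathfrak d_l=\operatorname{span}_jD_lC^jD_l^{-1}$ with generic diagonal $D_l$.

The space $W$ splits along the cyclic diagonals $\{(i+j,i):i\in\mathbb Z_k\}$. For $j\ne0$, its part on diagonal $j$ is spanned by the $L-1$ vectors $\big(D_l(i+j)/D_l(i)\big)_i$. The $k$ monomials $D(i+j)/D(i)$ are linearly independent functions of $D$. So, for generic $D_l$, every maximal minor of these vectors is nonzero.

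This proves (i). It also shows that every nonzero vector in this part of $W$ has at least $k-L+2\ge3$ nonzero entries. But $[X,e_ae_a^\top]$ has at most two nonzero entries on each cyclic diagonal. If it lies in $W$ for all $a$, then $X$ is diagonal. ∎

*Proof of Theorem 3(a).* The case $L=1$ is part of Theorem 1, so let $L\ge2$. It suffices to find one complex parameter at which the rational map $\Phi_4$ is regular and has rank

$$
d=2k(k-1)+(L-1)k^2(k-1).
$$

**Step 1: expansion.** Give the top layer a positive invertible transition matrix $T$, and let $\mu$ be its stationary path law. For $l<L$, set

$$
E=(I+\varepsilon g_0)B_1,\qquad P_a^l=B_l^{-1}(I+\varepsilon g_{l,a})B_{l+1},
$$

with $g_0,g_{l,a}\in\mathfrak g$ and $g_{l,k}=0$. The variables $T$, $g_0$, $B_l$ and $g_{l,a}$, for $l<L$ and $a<k$, have total dimension $d$. We work at a point where the $B_l$ come from Lemma B4 and these $(L-1)(k-1)$ matrices $g_{l,a}$ are linearly independent.

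At $\varepsilon=0$, the transition matrix of $Z_t$ has the same nonzero spectrum as $T$, and the observed law is $\mu$. So $\Phi_4$ is regular for small $\varepsilon$. Its first-order term is the convergent sum of the effects of perturbing one mechanism at one time.

Perturbing layer $l$ at time $t$ applies $\sum_a\Pi_{l,a}\otimes g_{l,a}$ to coordinates $(t-1,t)$ of $\mu$, because the changes of basis cancel at all other times. Hence

$$
\Phi_4=\mu_{1:4}+\varepsilon\sum_{t\in\mathbb Z}(h_{t-1,t}\,\mu)_{1:4}+O(\varepsilon^2),\qquad h=I\otimes g_0+\sum_{l,a}\Pi_{l,a}\otimes g_{l,a}.
$$

Divide all Jacobian columns except those of $T$ by $\varepsilon$, and let $\varepsilon\to0$. It is enough to prove that the limiting matrix is injective. We denote a vector in its kernel by dots.

**Step 2: the kernel equation.** The density of $\dot h_{t-1,t}\mu$ with respect to $\mu$ depends only on $(x_{t-2},\dots,x_{t+1})$. Adding the score of $\dot T$ to this density gives the mean-zero function

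$$
\sigma(p,b',c',y)=\sum_{b,c}\dot h(b'c',bc)\frac{T(b,p)T(c,b)T(y,c)}{T(b',p)T(c',b')T(y,c')}+\frac{\dot T(y,c')}{T(y,c')}.
$$

The kernel equation says that $\sum_{t\in\mathbb Z}\mathbb E_\mu[F(x_{1:4})\sigma(x_{t:t+3})]=0$ for every $F$. Taking $F$ to be the complex conjugate of $\sigma$ shows that the partial sums of $\sigma$ have zero asymptotic variance.

Let $r(x_{1:3})=\sum_{t\ge1}\mathbb E_\mu[\sigma(x_{t:t+3})\mid x_{1:3}]$. Then $\sigma(x_{1:4})-r(x_{1:3})+r(x_{2:4})$ is a martingale difference whose variance equals that asymptotic variance. All four-step probabilities are positive, so

$$
\sigma(p,b',c',y)=r(p,b',c')-r(b',c',y).\tag{11}
$$

Fix $b',c'$. The functions $p\mapsto T(b,p)/T(b',p)$, for $b\in[k]$, form a basis whose member $b=b'$ is constant. The same holds for $y\mapsto T(y,c)/T(y,c')$ with $c=c'$. By (11), $\sigma$ is a function of $p$ plus a function of $y$. Thus $\dot h(b'c',bc)=0$ whenever $b\ne b'$ and $c\ne c'$.

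Since $\sum_{c'}\dot h(b'c',bc)=0$, the entries with $b\ne b'$ and $c=c'$ vanish too. Therefore $\dot h\in\mathfrak d_L\otimes\mathfrak g$.

**Step 3: separating the layers.** With $X_l=\dot B_lB_l^{-1}\in\mathfrak g$,

$$
\dot h=I\otimes\dot g_0+\sum_{l<L,\,a<k}\Big(\Pi_{l,a}\otimes\dot g_{l,a}+[X_l,\Pi_{l,a}]\otimes g_{l,a}\Big).
$$

Reduce the first tensor factor modulo $W$. Independence of the $g_{l,a}$ gives $[X_l,\Pi_{l,a}]\in W$ for $a<k$. The same holds for $a=k$, because $\sum_a\Pi_{l,a}=I$. By Lemma B4, $X_l=B_lDB_l^{-1}$ with $D$ diagonal. Zero column sums then force $D=0$.

Next reduce modulo $\mathfrak d_L$. By Lemma B4(i), the $\Pi_{l,a}$ with $l<L$ and $a<k$ are independent modulo $\mathfrak d_L$. So every $\dot g_{l,a}$ is zero.

Now $\dot h=I\otimes\dot g_0$, and $\sigma$ does not depend on $p$. By (11), $r$ does not depend on its first argument. Thus, for fixed $c'$, the function $\sigma$ is additive in $(b',y)$. The basis argument of Step 2 gives $\dot g_0(c',c)=0$ for $c\ne c'$, so $\dot g_0=0$.

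The kernel equation now says that $\mu_{1:4}$ has zero derivative in the direction $\dot T$. Since $T$ is a smooth function of $\mu_{1:2}$, we get $\dot T=0$. ∎

*Proof of Theorem 3(b).* A positive stationary law on words of length $w$ is a rational function of the conditional law of the last symbol given the others. Hence, for every shape,

$$
\operatorname{rank}d\Phi_w\le k_0^{w-1}(k_0-1).\tag{12}
$$

Local identifiability therefore requires $2k+(L-1)k^2\le k^{w-1}$. This forces $w\ge3$ and $L-1<k^{w-3}$, so $L\le k^{w-3}$. ∎

### B.5 Proof of Proposition 1

*(a)* With $k=k_0\ge3$, we have $d(\mathbf k)\ge k^2(k-1)+(k-1)(k-2)$. This exceeds the bound (12) for $w=3$.

*(b)* The law of $(x_1,\dots,x_w)$ is determined by the law of the diagonal $(z_1^1,z_2^2,\dots,z_w^w)$, together with $p_0,\dots,p_{w-1}$. Indeed, for $l=w-1,\dots,1$, one generates $z_{l+1}^l,\dots,z_w^l$ from $z_l^l$ and $z_{l+1}^{l+1},\dots,z_w^{l+1}$. The noises used are independent of the diagonal and of the layers already generated.

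Let $\Lambda_\theta$ be the linear map from the law of $Z_1$ to the law of this diagonal. It preserves total mass and is polynomial in $\theta$. When every layer copies its own previous state, $\Lambda_\theta$ is a marginalisation and is surjective. So it is surjective for almost every $\theta$.

For such a $\theta$, a positive initial law $\pi$ and any $\theta'$ close enough to $\theta$, the equation $\Lambda_{\theta'}\pi'=\Lambda_\theta\pi$ has a solution $\pi'$ close to $\pi$. This solution is a positive probability vector. If $\theta'$ differs from $\theta$ only in layers $w,\dots,L$, the two window laws coincide. ∎

## Appendix C Related Works

**Windows for Hidden Markov Models.** Allman, Matias and Rhodes [6] proved generic identifiability through three-way decompositions. We follow their practice of checking a rank condition at one special parameter. Logarithmic windows were obtained in [7] and sharpened in [8].

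Hu and Shum [4] and Higgins and Jochmans [5] identify a hidden chain coupled to an observed one from four periods. They are the closest precedents for Lemma B2, and they also have to align latent coordinates across values of the observed state. Their conditions concern the whole hidden state. Lemma B2 only resolves the adjacent layer, which need not be Markov.

**Identifiability of Temporal Representations.** The model and the question of window length come from Li et al. [1]. The affine step in Lemma B3 adapts the exponential-family argument of Khemakhem et al. [9] by applying it asymptotically. Recent affine identifiability results cover one continuous latent layer [11], possibly driven by a discrete switch [10]. The tangent computation in Theorem 3 is in the spirit of Terracini's lemma for tensor decompositions [15].

To our knowledge, the induction that alternates between local identifiability at window $w$ and global identifiability at window $w+1$ is new, as are the resulting depth-independent windows.
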